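# How Many Binary Classifiers Does Sequential Outcome-Weighted Learning Need? The Trade-off Among Treatments, Stages and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to estimate an individualized treatment rule for $k$ treatments is to solve a sequence of weighted binary classification problems. The Fisher consistent method of Zhou, Wang and Zeng solves $k!-1$ of them. We determine how far this number can be reduced when only $r$ sequential stages are available and a regret of $\varepsilon<1/2$ is acceptable. We consider outcomes in $[0,1]$ and deterministic procedures that use the data only through binary decisions, with arbitrary weights. The regret guarantee must hold for every distribution when the binary problems are solved exactly. With $G=\min(k,1/\varepsilon)^{1/(2^r-1)}$, we show that $24kG$ classifiers suffice and that $ckG/\log^{14}(eG)$ are necessary, where $c>0$ is an absolute constant. Consequently, a budget of $48k$ classifiers requires $\log_2\log_2\min(k,1/\varepsilon)$ stages, up to an additive constant. The lower bound already holds for trials with binary outcomes and no covariates. Its proof uses a sharp form of the selector process theorem to show that the nearly tied treatment contrasts cannot pin down the means of the leading treatments.

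**Keywords:** Individualized treatment rule, Multicategory classification, Fisher consistency, Lower bound, Parallel selection, Selector process

## 1 Introduction

Patients differ in their response to treatment, and many trials compare more than two options. An individualized treatment rule (ITR) recommends one option on the basis of a patient's features. For two options, outcome weighted learning (Zhao et al., 2012) estimates the best rule with a single weighted classifier. It is natural to build rules for several options from the same component.

Zhou, Wang and Zeng do this in their sequential outcome-weighted multicategory (SOM) learning. Each classifier compares one treatment with the average of several others, on patients selected by earlier classifiers. They prove Fisher consistency, count $k!-1$ classifiers, and suggest parallel computation as a remedy for this cost. The offset tree of Beygelzimer and Langford (2009) needs only $k-1$ classifiers, in $\lceil\log_2k\rceil$ stages. The lower bound in that paper concerns the amplification of binary errors, rather than the number of classifiers or stages.

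The closest results on the latter question come from parallel selection. Finding an exact maximum by pairwise comparisons takes about $\log\log k$ rounds with a linear budget (Valiant, 1975). For fixed $r$, it takes order $k^{1+1/(2^r-1)}$ comparisons in $r$ rounds (Häggkvist and Hell, 1980). Safran (2026) obtains an analogous bound for ReLU networks that compute the maximum exactly, where arbitrary hyperplanes are available. Approximate selection has been studied with restricted queries, including comparisons (Alon and Azar, 1989; Gopi et al., 2020) and predicates of one input (Gao et al., 1991). These results leave open what a weighted classifier can do when some regret is tolerated. It can test any affine contrast of the treatment means, including the averages used by SOM. Moreover, the adversaries for exact selection may place the best means arbitrarily close together, in which case choosing the wrong one costs almost nothing.

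In this paper, we determine the joint dependence on $k$, $r$ and the tolerance $\varepsilon$, for deterministic reductions to binary decisions and outcomes in $[0,1]$. The worst-case number of classifiers per treatment is
$$\min(k,1/\varepsilon)^{1/(2^r-1)},$$
up to a factor polylogarithmic in this same quantity. The constants do not depend on $k$, $r$ or $\varepsilon$. At $\varepsilon=0$ the exponent is the classical one. The contribution is the lower bound at every positive tolerance, for arbitrary contrasts. To our knowledge it is new even for one stage.

Section 2 defines the class of procedures and gives an algorithm. Section 3 states the bounds, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Treatment rules built from binary classifiers

Consider a randomized trial with features $\mathbf X$, treatment $A\in[k]=\{1,\dots,k\}$ and outcome $R\in[0,1]$. The randomization probabilities $\pi_a(\boldsymbol x)$ are known and bounded away from zero. Write $\mu_a(\boldsymbol x)=E[R\mid\mathbf X=\boldsymbol x,A=a]$. The regret of an ITR $\mathcal D$ is
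$$\mathcal R(\mathcal D)-\mathcal R^*=E\big[\max_a\mu_a(\mathbf X)-\mu_{\mathcal D(\mathbf X)}(\mathbf X)\big].$$

A *binary problem* is specified by a bounded measurable function $W=W(\mathbf X,A,R)$. An observation has label $\operatorname{sign}(W)$ and weight $|W|$. We call $m(\boldsymbol x)=E[W\mid\mathbf X=\boldsymbol x]$ the *contrast* of the problem. A classifier $d$ with values $\pm1$ has weighted excess risk
$$\mathcal E(d)=E\big[|m(\mathbf X)|\,I\{m(\mathbf X)d(\mathbf X)<0\}\big].\tag{1}$$
A *Bayes classifier* has $\mathcal E(d)=0$. For example, $\operatorname{sign}(m)$ is a Bayes classifier, and it also minimizes the population weighted hinge loss.

An *$r$-stage reduction* poses binary problems in $r$ successive batches. The weights may depend in any way on the classifiers returned in earlier batches, and the final ITR may depend in any way on all the classifiers. The reduction makes no random choices and has no other access to the data. It is *$\varepsilon$-consistent* if its regret is at most $\varepsilon$, for every distribution, whenever it receives Bayes classifiers. The case $\varepsilon=0$ is Fisher consistency. Let $N(k,r,\varepsilon)$ be the fewest binary problems in an $\varepsilon$-consistent $r$-stage reduction.

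One-versus-one learning, one-versus-all learning with binary decisions, and the offset tree are all reductions. So is SOM, which takes $k(k-1)/2$ stages when its permutations are run side by side.

If $R$ is binary, every contrast is affine in the vector of means:
$$m(\boldsymbol x)=\sum_a\pi_a(\boldsymbol x)\big\{W(\boldsymbol x,a,1)\mu_a(\boldsymbol x)+W(\boldsymbol x,a,0)(1-\mu_a(\boldsymbol x))\big\}.\tag{2}$$
Conversely, for any outcome, $W=w_AR/\pi_A(\mathbf X)+w_0$ has contrast $w_0+\sum_aw_a\mu_a$.

### 2.2 Main idea

Suppose that about $gk$ classifiers are available in each stage. The first stage can do two things at once. Pairwise comparisons within groups of size $g$ leave $k/g$ candidates. Comparing every treatment with $g$ thresholds locates the best mean in an interval of length $1/g$. The second stage then has $g^2$ classifiers per candidate, the third has $g^4$, and so on. After $r$ stages, both the number of candidates and the length of the interval have shrunk by $g^{2^r-1}$.

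For the lower bound, we must keep about $k/g$ treatments in contention, with their means free to move by about $1/g$. A contrast involving many treatments may change sign under such a movement unless other means compensate. We therefore choose a random mean vector and move only in directions that hold its nearly tied contrasts fixed.

There are few such contrasts, but the leading treatments are also few. The contrasts might determine precisely those means. The central step of the proof excludes this. Even after conditioning on a treatment being near the top, the set of fixed contrasts is well spread. A selector process theorem then compares it with a randomly sampled set of contrasts that is the same for all treatments.

### 2.3 Method and algorithm

Throughout, $\log$ is the natural logarithm, $1/0=\infty$, and
$$Q=\min(k,1/\varepsilon),\qquad G=Q^{1/(2^r-1)}.$$
Put $\beta=\lceil G\rceil$, $b_j=2\beta^{2^{j-1}}$ and $B_j=b_1\cdots b_j=2^j\beta^{2^j-1}$, with $B_0=1$.

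For each patient, the algorithm keeps a set of candidates, a level $t$ and an incumbent treatment. Initially all treatments are candidates, $t=0$, and the incumbent is arbitrary. Stage $j$ starts with $n_j=\lceil k/B_{j-1}\rceil$ candidates. If $n_j\ge2$, the following two steps are carried out simultaneously on these candidates.

1. Split them into $\lceil n_j/b_j\rceil$ groups of size at most $b_j$. Within each group, classify the sign of $\mu_a-\mu_b$ for every pair. Retain one treatment with the most wins from each group.
2. For each candidate $a$ and each $i=1,\dots,b_j-1$, classify the sign of $\mu_a-(t+i/B_j)$. If any answer is positive, raise $t$ to the highest threshold with a positive answer, and make a corresponding candidate the incumbent.

After stage $r$, recommend the remaining candidate if there is only one, and the incumbent otherwise. The treatments and thresholds in a given problem depend on the earlier decisions at $\mathbf X$, so one classifier serves all patients.

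## 3 Theoretical Justification

### 3.1 Exact and approximate Fisher consistency

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $k\ge2$, $r\ge1$ and $0\le\varepsilon<1/2$,*
$$\frac{c\,kG}{\log^{14}(eG)}\le N(k,r,\varepsilon)\le24\,kG.$$

**Corollary 1.** *For $g\ge48$, the fewest stages in an $\varepsilon$-consistent reduction with at most $gk$ problems is*
$$\log_2\Big(1+\frac{\log Q}{\log g}\Big)+O(1),$$
*uniformly in $g$, $k\ge2$ and $0\le\varepsilon<1/2$.*

**Remark 1.** When $\varepsilon\ge1/k$, the costs per treatment in one, two and three stages are $\varepsilon^{-1}$, $\varepsilon^{-1/3}$ and $\varepsilon^{-1/7}$, up to powers of $\log(1/\varepsilon)$. When $\varepsilon\le1/k$, approximate consistency costs as much as Fisher consistency, up to the logarithmic factor. In both ranges, averages of treatments and all other contrasts can save at most that factor over comparisons and thresholds.

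### 3.2 Risk bounds

The upper bound does not require the binary problems to be solved exactly.

**Theorem 2.** *The algorithm of Section 2.3 poses at most $24kG$ problems. For any classifiers $d_\nu$ returned to it, its rule satisfies*
$$\mathcal R(\mathcal D)-\mathcal R^*\le\varepsilon+\sum_\nu\mathcal E(d_\nu),$$
*where each excess risk refers to the problem actually posed.*

The next result gives the examples on which a smaller reduction fails.

**Theorem 3.** *There is an absolute constant $g_0$ with the following property. Given an $r$-stage reduction with at most $N$ problems, put*
$$g=\max(g_0,N/k+3),\qquad\Pi=\{g(3\log g)^{14}\}^{2^r-1}.$$
*For $\mu\in(0,1)^k$, consider the trial with constant features and $R\mid A=a\sim\mathrm{Bernoulli}(\mu_a)$. If $k>\Pi$, there is a nonempty open set of $\mu$ on which the reduction, given Bayes classifiers, has regret greater than $1/\Pi$. Contrasts that vanish for all $\mu$ are answered $+1$. Every other contrast that the reduction meets is nonzero on this set.*

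**Remark 2.** The failure in Theorem 3 occurs with unlimited data and correctly specified classifiers. For large $g$, and $k$ large in terms of $g$ and $r$, the best guaranteed regret with $gk$ classifiers lies between $\{g(C\log g)^{14}\}^{-(2^r-1)}$ and $(g/24)^{-(2^r-1)}$, for an absolute constant $C$. Neither bound involves $k$.

## 4 Conclusions

Within the class of Section 2.1, we have determined the number of classifiers up to a polylogarithmic factor and, for budgets of at least $48k$, the number of stages up to an additive constant. This quantifies how much of the cost of SOM can be removed by redesign and parallel computation.

The restrictions matter. Regression methods return real values and fall outside the model. Randomized selection can use fewer rounds (Reischuk, 1985), and we do not bound the expected regret of randomized reductions. The treatment means are unrestricted, so a smooth dose-response curve may permit savings. The constant $c$ is very small, and the lower bound describes growth rates rather than the cost of a three-arm trial. We do not know whether the logarithmic factor can be removed.

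## Appendix

### A.1 Proof of Theorem 1 and Corollary 1

The upper bound follows from Theorem 2. For the lower bound, take an $\varepsilon$-consistent reduction with $N$ problems, and consider the trials in Theorem 3.

We first show that $N\ge k-1$, a bound that goes back to Rabin (1972) for exact selection. Run the reduction at $\mu=(1/2,\dots,1/2)$, and let $a$ be its recommendation. If $N\le k-2$, there is a nonzero $v$ with $v_a=0$ that is orthogonal to the gradients of all the contrasts met. Scale it so that $\max_bv_b=\|v\|_\infty=1/2$. At $\mu+v$ the contrasts have the same values, and the regret is $1/2$. This is a contradiction.

Theorem 3 forces $\Pi\ge Q$, that is, $g(3\log g)^{14}\ge G$. Hence $g\ge G/\{3\log(eG)\}^{14}$. Since $N\ge k/2$, we also have $g\le(2g_0+7)N/k$. This proves Theorem 1.

For Corollary 1, let $g\ge48$ denote the budget per treatment. Since $\log(g/24)\ge(\log g)/6$, the condition $2^r-1\ge6\log Q/\log g$ gives $24G\le g$. Conversely, $N(k,r,\varepsilon)\le gk$ implies $g\ge c'\sqrt G$ by Theorem 1. Thus $\log G\le C\log g$, or $2^r-1\ge\log Q/(C\log g)$. ∎

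### A.2 Proof of Theorem 2

If $n_j\ge2$, then $n_j\le2k/B_{j-1}$. Stage $j$ therefore poses at most
$$\tfrac32n_jb_j\le3kb_j/B_{j-1}=12k\beta\,2^{-j}$$
problems. The total is at most $12k\beta\le24kG$.

Fix $\boldsymbol x$, and call the integrand in (1) the *error* of a classifier. A treatment with the most wins in a group either beats any given member or beats a treatment that beats that member. Thus, at every stage, the best candidate mean is at least $\max_a\mu_a$ minus the sum of the earlier comparison errors. This proves the pointwise bound if one candidate remains.

Otherwise $B_r<k$. Since $B_r\ge Q$, we have $1/B_r\le\varepsilon$. Consider the final interval $[t,t+1/B_r]$.

* Either $t=0$, or the incumbent was declared above $t$. Its mean is therefore at least $t$ minus the error of one positive threshold decision.
* The right endpoint is either $1$, or a threshold below which every candidate at some stage was declared to lie. Hence $\max_a\mu_a$ exceeds it by at most the comparison errors plus the error of one negative threshold decision.

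No error is counted twice. Adding these bounds and integrating over $\mathbf X$ completes the proof. ∎

### A.3 Proof of Theorem 3

Features play no further role, and we take all classifiers to be constant. By (2), each problem reports the sign of an affine function of $\mu$. We ignore functions that vanish identically.

All norms are Euclidean or operator norms unless marked otherwise. We write $e_a$ for a coordinate vector and $P_V$ for orthogonal projection onto $V$. We identify $\mathbb R^I$ with the coordinate subspace indexed by $I$. A linear map $J$ on $\mathbb R^I$ is a *lift* if $(Jy)_a=y_a$ for all $a\in I$. Inequalities asserted for large $g$ hold for $g\ge g_0$, uniformly in all other quantities.

The geometric core is the following statement, proved in Section A.5.

**Proposition 1.** *Let $g\ge g_0$, $\kappa=1/\log g$, $p=\kappa^8/g$ and $c\in[0,1]^n$. Let $\mathcal U\subset\mathbb R^n$ contain at most $gn$ vectors, each of norm at most $\kappa$. Let $\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^n$, with $m\le gn$. Then there are $h\in[2,3]$, $x^*\in\mathbb R^n$, a set $S'\subset[n]$ with $|S'|\ge\kappa^5pn$, and a lift $J:\mathbb R^{S'}\to\mathbb R^n$ such that:*

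1. *$|\langle u,x^*\rangle|\le1/2$ for all $u\in\mathcal U$;*
2. *$x_b^*-c_b\le h+p$ for all $b$, and $x_a^*-c_a\ge h-6p$ for all $a\in S'$;*
3. *$\|Jy-y\|\le(\kappa/4)\|y\|$ for all $y$;*
4. *$\|J^T\nabla\ell_i\|\le6g\kappa^{-6}|\ell_i(x^*)|$ for all $i$.*

Let $\mathcal F$ be a finite family of affine functions on $\mathbb R^k$. A *$(\delta,\kappa)$-chart* for $\mathcal F$ consists of a point $z$, a nonempty set $S\subset[k]$ and a lift $L:\mathbb R^S\to\mathbb R^k$. With $t=\max_bz_b$, we require $z_a\ge t-\delta$ for $a\in S$, and
$$f(z)\ne0,\qquad\delta\|L^T\nabla f\|\le\kappa|f(z)|.\tag{3}$$
Condition (3) is required for every $f\in\mathcal F$, and also for each function $f(\mu)=t+\delta-\mu_b$ with $b\notin S$.

**Lemma 1.** *Let $g\ge g_0$, and let $(z,S,L)$ be a $(\delta,1/\log g)$-chart for $\mathcal F$. Let $\mathcal G$ be a family of affine functions, none identically zero, with $|\mathcal F|+|\mathcal G|+k\le g|S|$. Put $g'=g^2\log^{13}g$. Then $\mathcal F\cup\mathcal G$ has a $(\delta',1/\log g')$-chart $(z',S',L')$ with*
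$$g'|S'|\ge g|S|,\qquad g'\delta'\ge g\delta.$$
*Every $f\in\mathcal F$ has the same sign at $z'$ as at $z$.*

*Proof.* Apply Proposition 1 in $\mathbb R^S$ with $c_a=(t-z_a)/\delta$. Let $\mathcal U$ consist of the vectors $\delta L^T\nabla f/f(z)$ for the functions in (3). Let the $\ell_i$ be the functions $x\mapsto f(z+\delta Lx)$ for $f\in\mathcal G$. Set
$$z'=z+\delta Lx^*,\qquad L'=LJ,\qquad\delta'=8p\delta,\qquad t'=\max_bz'_b.$$
The bounds on $|S'|$ and $\delta'$ follow from the value of $p$.

By property 1, every function in (3) keeps its sign and at least half its absolute value. In particular, $z'_b<t+\delta$ for $b\notin S$. For $a\in S$ we have $z'_a=t+\delta(x_a^*-c_a)$. Property 2 therefore gives $t'\ge t+\delta$, and $z'_a\ge t'-7p\delta$ for $a\in S'$.

We check the new inequality in (3) with the constant $\kappa/4$.

* For an old function, $\|J\|\le2$ gives $\delta'\|L'^T\nabla f\|\le32p\kappa|f(z')|$. For $b\notin S$, replacing $t+\delta-\mu_b$ by $t'+\delta'-\mu_b$ only increases its value.
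* For $b\in S\setminus S'$, row $b$ of $L'$ has norm at most $\kappa/4$ by property 3. Also $t'+\delta'-z'_b\ge\delta'$.
* For $f\in\mathcal G$, property 4 gives $\delta'\|L'^T\nabla f\|\le48\kappa^2|f(z')|$.

Since $g'\le g^3$, we have $1/\log g'\ge\kappa/3$. All the required inequalities are thus strict, except when $f\in\mathcal G$ and $f(z')=0$. In that case $L'^T\nabla f=0$, so the inequality holds at every point. A sufficiently small perturbation of $z'$ makes all these values nonzero and preserves the other conditions. ∎

We now prove Theorem 3. Write $g_1$ for its parameter $g$, and put $g_{j+1}=g_j^2\log^{13}g_j$. Initially let $\mathcal F$ consist of the $2k$ functions $\mu_b$ and $1-\mu_b$. The choices
$$z=(1/2,\dots,1/2),\qquad S=[k],\qquad L=I,\qquad\delta_1=1/(2\log g_1)$$
give a $(\delta_1,1/\log g_1)$-chart.

At stage $j$, apply Lemma 1 to the contrasts posed in that stage. Answer them by their signs at the new point, and add them to $\mathcal F$. The size condition always holds because $g_j|S|\ge g_1k\ge N+3k$. Earlier answers remain valid.

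Put $\psi(g)=g(3\log g)^{14}$. Since $g_{j+1}\le g_j^3$, we have $\psi(g_{j+1})\le\psi(g_j)^2$. Therefore
$$2\log g_1\cdot\frac{g_{r+1}}{g_1}=2\log g_1\prod_{j=1}^rg_j\log^{13}g_j\le\prod_{j=1}^r\psi(g_j)\le\Pi.$$
The final chart consequently has $|S|\ge k/\Pi>1$ and $\delta\ge1/\Pi$.

Let $a$ be the treatment recommended after these answers. Choose $b\in S\setminus\{a\}$, and put $\mu=z+4\delta Le_b$. The final chart has $4\kappa<1$, so every function in (3) has the same nonzero sign at $\mu$ as at $z$. Thus $\mu\in(0,1)^k$, and the reduction recommends $a$ at $\mu$. But $\mu_b\ge t+3\delta$ and $\mu_a<t+\delta$. The regret exceeds $2\delta$, and these conclusions persist in a neighborhood of $\mu$. ∎

### A.4 Auxiliary results

We use the following known results.

**(F1)** The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967).

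**(F2)** Let $\nu_i,\nu_i'$ be symmetric log-concave distributions on the line, with $\nu_i[-s,s]\ge\nu_i'[-s,s]$ for all $s>0$. Then $\prod_i\nu_i$ gives every symmetric convex set at least as much mass as $\prod_i\nu_i'$ does (Kanter, 1977).

**(F3)** Let $\xi$ have independent coordinates in intervals of length at most $D$, and let $B$ be a closed convex set of positive probability. Then $E\exp\{\operatorname{dist}(\xi,B)^2/(4D^2)\}\le1/P(\xi\in B)$ (Talagrand, 1995).

**(F4)** If a vector has independent coordinates with densities at most $K$, its projection onto a $d$-dimensional subspace has density at most $(CK)^d$, with $C$ absolute (Rudelson and Vershynin, 2015).

**(F5)** Suppose $\sum_au_au_a^T\preceq I$ and $\|u_a\|\le\theta$ for all $a$. For every integer $s\ge1$, the vectors can be partitioned into $s$ parts, each with $\|\sum u_au_a^T\|\le(s^{-1/2}+\theta)^2$ (Marcus et al., 2015, Corollary 1.5). The stated form follows from the case of equality with $I$ by adding short vectors.

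**(F6)** A family $\mathcal H$ of subsets of $[m]$ is *$q$-small* if there is a family $\mathcal I$ with $\sum_{I\in\mathcal I}q^{|I|}\le1/2$ such that every $H\in\mathcal H$ contains a member of $\mathcal I$. Suppose $0<q<1/2$ and $\mathcal H$ is not $q$-small. Give each $H\in\mathcal H$ nonnegative weights on its elements, with sum one. For an integer $s\ge1$, include each element of $[m]$ in $\Omega$ independently with probability $\min(1,Csq)$, where $C$ is absolute. With probability at least $1/3$, the set $\Omega$ captures weight at least $1-2^{-s}$ of some $H\in\mathcal H$ (Pham, 2025, Theorem 1.4).

**(F7)** A nonconstant affine function of a vector with a log-concave density has a density bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Theorem 5.1 and Lemma 5.5).

The first lemma is a restricted invertibility statement of the kind introduced by Bourgain and Tzafriri (1987).

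**Lemma 2.** *Let $0<\theta\le1/10$, and let $V$ be a subspace with $\operatorname{dist}(e_a,V)\le\theta$ for all $a\in I$. There are $I'\subset I$ with $|I'|\ge\theta^2|I|/2$ and a lift $J:\mathbb R^{I'}\to V$ such that $\|Jy-y\|\le3\theta\|y\|$.*

*Proof.* Put $P=P_{V^\perp}$. Apply (F5) to the vectors $Pe_a$ with $s=\lceil\theta^{-2}\rceil$, and let $I'$ be the largest part. If $\iota$ is the inclusion of $\mathbb R^{I'}$, then $\|P\iota\|\le2\theta$. Hence $D=\iota^TP_V\iota$ has all eigenvalues at least $1-4\theta^2$.

The map $J=P_V\iota D^{-1}$ is a lift, and $J^TJ=D^{-1}$. Therefore
$$\|Jy-y\|^2=\|Jy\|^2-\|y\|^2\le\frac{4\theta^2}{1-4\theta^2}\|y\|^2\le9\theta^2\|y\|^2.\qquad∎$$

The next lemma allows us to condition on one treatment being near the top.

**Lemma 3.** *Let $h$ be uniform on $[2,3]$, and let $Y_1=u(h+c)$ for constants $u\in[1/2,1]$ and $c$. Suppose that, given $h$, the other coordinates of $Y$ are independent and uniform on symmetric intervals with half-lengths in $[1,4]$. Then the projection of $Y$ onto any $d$-dimensional subspace has density at most $C_1^d$, with $C_1$ absolute.*

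*Proof.* Choose an orthonormal basis $q_1,\dots,q_{d-1},v$ of the subspace with $q_i\perp e_1$. Write $v=\alpha e_1+\alpha'q_d$, where $q_d$ is a unit vector orthogonal to $e_1,q_1,\dots,q_{d-1}$. We may append an independent uniform coordinate to ensure that $q_d$ exists.

Given $h$, let $f_h$ be the density of $(\langle q_i,Y\rangle)_{i\le d}$. Tilt the conditional law by $\exp(\pm\langle q_d,Y\rangle)$. The coordinates other than $Y_1$ remain independent. Each has density at most $e^4/2$, because its normalizing factor is at least one by Jensen's inequality. The overall normalizing factor is at most $e^8$ by Hoeffding's lemma. Applying (F4) to both tilted laws gives
$$f_h(y)\le C^de^{-|y_d|}.$$

If $\alpha'^2\ge1/2$, the desired density is at most $\sqrt2\,C^d$, even conditionally on $h$. Otherwise $|\alpha u|\ge1/3$. The probability that the projection lies in a Borel set $B$ is then at most
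$$C^d\int e^{-|y_d|}\int_2^3\!\int I\{(y_1,\dots,y_{d-1},\alpha u(h+c)+\alpha'y_d)\in B\}\,dy_1\cdots dy_{d-1}\,dh\,dy_d\le6C^d\operatorname{vol}(B).\qquad∎$$

For vectors $v_1,\dots,v_m$ and $F\subset[m]$, let $P_F$ be the projection onto the span of $\{v_i:i\in F\}$. A random set $F$ is *$q$-spread* if $P(I\subset F)\le q^{|I|}$ for every $I$. The link between spread and smallness used below is standard; see Frankston et al. (2021).

**Lemma 4.** *Let $0<q,\eta<1/2$, and suppose that*
$$\tau\|\lambda\|\le\Big\|\sum_i\lambda_iv_i\Big\|\le\Gamma\|\lambda\|\quad\text{for all }\lambda\in\mathbb R^m,$$
*where $0<\tau\le\Gamma$. Let $e_1,\dots,e_d$ be orthonormal. Suppose that, for each $a$, some $q$-spread set $F_a$ satisfies $P(\|P_{F_a}e_a\|>\eta)>1/2$. Then, with $C_2$ absolute,*
$$d\le C_2\,qm\,\eta^{-2}\log\frac{2\Gamma}{\tau\eta}.$$

*Proof.* The family $\mathcal H_a=\{H:\|P_He_a\|>\eta\}$ is not $q$-small. Indeed, a family $\mathcal I$ as in (F6) would give $P(F_a\in\mathcal H_a)\le\sum_{I\in\mathcal I}q^{|I|}\le1/2$.

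For $H\in\mathcal H_a$, write
$$y=\frac{P_He_a}{\|P_He_a\|}=\sum_{i\in H}\lambda_iv_i.$$
Then $\|\lambda\|\le1/\tau$. Give $i\in H$ the weight $\lambda_i^2/\|\lambda\|^2$, and apply (F6) with $s=\lceil2\log_2\{2\Gamma/(\tau\eta)\}\rceil$. With probability at least $1/3$, some such $H$ satisfies
$$\|y-P_\Omega y\|\le\Big\|\sum_{i\in H\setminus\Omega}\lambda_iv_i\Big\|\le\Gamma2^{-s/2}/\tau\le\eta/2.$$
On this event, $\|P_\Omega e_a\|\ge\langle e_a,P_\Omega y\rangle\ge\eta/2$.

The law of $\Omega$ does not depend on $a$. Summing over $a$ gives
$$d\eta^2/12\le E\sum_a\|P_\Omega e_a\|^2\le E|\Omega|\le Csqm.\qquad∎$$

### A.5 Proof of Proposition 1

Set
$$\theta=\kappa/30,\qquad\rho=\kappa^6/g,\qquad\tau=g^{-7}.$$
Three devices below come from earlier work. Holding nearly tight constraints fixed and projecting a random point onto a convex set are used in discrepancy theory (Lovett and Meka, 2015; Rothvoss, 2017). The combination of (F1) and (F2) follows Ball and Pajor (1990).

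**Step 1. Normalizing the contrasts.** Let $\gamma$ be standard Gaussian measure, and put
$$K=\{x:\|x\|_\infty\le1/\kappa,\ |\langle u,x\rangle|\le1\text{ for all }u\in\mathcal U\}.$$
By (F1),
$$\gamma(K)\ge(1-2e^{-1/(2\kappa^2)})^{2gn}\ge e^{-n/g}.$$
Let $Z_0$ have the centered law $\gamma(\cdot\mid K)$, with covariance eigenvalues $\sigma_j$. Its relative entropy with respect to $\gamma$ is $\log\{1/\gamma(K)\}$. Since the Gaussian law maximizes entropy for a given covariance,
$$\tfrac12\sum_j(\sigma_j-1-\log\sigma_j)\le n/g.$$
Thus at most $4n/g$ eigenvalues are below $1/4$. Let $V_0$ be spanned by the eigenvectors for the others.

Our lift $J$ will take values in $V_0$, so we may discard every $\ell_i$ with $P_{V_0}\nabla\ell_i=0$. Rescale the rest so that $\|P_{V_0}\nabla\ell_i\|=1$, which does not affect property 4. Put $Z=g^{-3}Z_0$. By the definition of $K$ and (F7),
$$\|Z\|_\infty\le p,\qquad|\langle u,Z\rangle|\le\tfrac14\ \ (u\in\mathcal U),\qquad\ell_i(Z)\text{ has density at most }2g^3.\tag{4}$$

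The quadratic form $\sum_i\langle\nabla\ell_i,x\rangle^2$ on $V_0$ has trace at most $gn$. Remove its eigenvectors with eigenvalues above $g^2$. This leaves a subspace $V_1\subset V_0$ of codimension at most $5n/g$ in $\mathbb R^n$. Since $\sum_a\operatorname{dist}(e_a,V_1)^2\le5n/g$, at least $n/2$ coordinate vectors lie within $\theta$ of $V_1$.

Lemma 2 now gives a set $S_1$ of size $n_1\ge\theta^2n/4$ and a lift $J_1:\mathbb R^{S_1}\to V_1$ with $\|J_1x-x\|\le3\theta\|x\|$. With $w_i=J_1^T\nabla\ell_i$, we have
$$\sum_i\langle w_i,x\rangle^2\le2g^2\|x\|^2.\tag{5}$$
Neither $S_1$ nor $J_1$ depends on the realization of $Z$.

**Step 2. Many leading coordinates remain free.** Independently of $Z$ and of one another, draw $h$ uniformly from $[2,3]$, and draw $U_a$ for $a\in S_1$ and $\zeta_i$ for $i\le m$ uniformly from $[-1,1]$. Define
$$\xi_a=(h+c_a)U_a,\qquad Y=(\xi,\zeta),\qquad v_i=(w_i,\tau e_i)\in\mathbb R^{S_1}\times\mathbb R^m,$$
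$$s_i=\ell_i(Z+J_1\xi)+\tau\zeta_i=\ell_i(Z)+\langle v_i,Y\rangle.$$
By (5), the $v_i$ satisfy the norm bounds in Lemma 4 with this $\tau$ and $\Gamma=2g$.

Construct $F\subset[m]$ by examining the indices in increasing order. Include $i$ when
$$|s_i|\le\rho\operatorname{dist}\big(v_i,\operatorname{span}\{v_j:j\in F,\ j<i\}\big).$$
The completed set satisfies
$$\|v_i-P_Fv_i\|\le|s_i|/\rho\qquad\text{for every }i.\tag{6}$$

Fix $a\in S_1$. We claim that $F$ is $2C_1\rho$-spread conditionally on $U_a\ge1-p$. Take $I=\{i_1<\dots<i_d\}$, and let $d_j$ be the distance from $v_{i_j}$ to the span of $v_{i_1},\dots,v_{i_{j-1}}$. The event $I\subset F$ implies $|s_{i_j}|\le\rho d_j$ for all $j$. The parallelepiped spanned by these vectors has volume $\prod_jd_j$. Given $Z$, the inequalities therefore confine $P_IY$ to a fixed set of volume $(2\rho)^d$. Lemma 3, applied conditionally on $Z$ and $U_a$, bounds its probability by $(2C_1\rho)^d$. Averaging proves the claim.

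Apply Lemma 4 to these conditional laws, with $\eta=\theta/2$. The number of $a\in S_1$ for which
$$P(\|P_Fe_a\|>\theta/2\mid U_a\ge1-p)>1/2$$
is $O(\rho gn\theta^{-2}\log g)=O(\kappa^3n)$. This is at most $n_1/2$ for large $g$. Since $P(U_a\ge1-p)=p/2$, the set
$$T=\{a\in S_1:U_a\ge1-p,\ \|P_Fe_a\|\le\theta/2\}$$
satisfies
$$E|T|\ge pn_1/8.\tag{7}$$

**Step 3. Restoring the earlier constraints.** Given $h$, let $B$ be the set of $x\in\mathbb R^{S_1}$ such that
$$|x_a|\le h+c_a\ \ (a\in S_1),\qquad|\langle u,J_1x\rangle|\le\tfrac14\ \ (u\in\mathcal U),\qquad|(J_1x)_b|\le\tfrac14\ \ (b\notin S_1).$$
The vector $\xi$ always satisfies the first group of constraints. The other groups comprise at most $2gn$ slabs, with normals of norm at most $2\kappa$. Each $\xi_a$ gives every symmetric interval at least as much conditional mass as $N(0,16)$ does. Hence (F2) and (F1) yield
$$P(\xi\in B\mid h)\ge(1-2e^{-1/(2048\kappa^2)})^{2gn}\ge\exp(-g^{-30}n).$$
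Let $\xi'$ be the point of $B$ nearest to $\xi$. By (F3) with $D=8$ and Jensen's inequality,
$$E\|\xi-\xi'\|^2\le256g^{-30}n.\tag{8}$$
Put $x^*=Z+J_1\xi'$. Property 1 and the upper bounds in property 2 follow from (4) and the definition of $B$.

Define the exceptional sets
$$H=\{i:|s_i|\le4\tau\text{ or }|\langle w_i,\xi-\xi'\rangle|>\tau\},\qquad H'=\{a\in S_1:|\xi_a-\xi'_a|>p\}.$$
The density bound in (4) and the independence of $Z$ and $Y$ give $P(|s_i|\le4\tau)\le16g^3\tau$. Using (5), (8) and Markov's inequality, we obtain
$$E|H|\le16g^{-3}n+512g^{-14}n\le g^{-2}n,\qquad E|H'|\le256g^{-30}p^{-2}n\le g^{-2}n.\tag{9}$$
For $i\notin H$, we have $|\ell_i(x^*)-s_i|\le2\tau$, and therefore
$$|\ell_i(x^*)|\ge|s_i|/2.\tag{10}$$

**Step 4. Constructing the lift.** Let $V_2\subset\mathbb R^{S_1}\times\mathbb R^m$ be the orthogonal complement of the vectors $v_i$ for $i\in F$ and $(w_i,0)$ for $i\in H$. Then $P_{V_2^\perp}-P_F$ is a projection of rank at most $|H|$. Consequently, at most $2|H|/\theta^2$ members of $T$ have $\operatorname{dist}(e_a,V_2)>\theta$.

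Remove these members and those in $H'$, and call the remaining set $T'$. By (7) and (9),
$$E|T'|\ge pn_1/8-(1+2\theta^{-2})g^{-2}n\ge pn_1/10.$$
Fix a realization with $|T'|\ge pn_1/10$. Lemma 2 gives $S'\subset T'$ with
$$|S'|\ge\theta^4pn/80\ge\kappa^5pn,$$
and a lift $\widetilde J=(J_2,J_3):\mathbb R^{S'}\to V_2$ with $\|\widetilde Jy-y\|\le3\theta\|y\|$. Here $J_2$ and $J_3$ are its components in $\mathbb R^{S_1}$ and $\mathbb R^m$. In particular, $\|\widetilde J\|\le2$ and $\|J_3\|\le1$.

Set $J=J_1J_2$. This is a lift with values in $V_0$, and
$$\|Jy-y\|\le\{3\theta(1+3\theta)+3\theta\}\|y\|\le(\kappa/4)\|y\|,$$
which is property 3. For $a\in S'$,
$$x_a^*=Z_a+\xi'_a\ge-p+(h+c_a)(1-p)-p\ge h+c_a-6p,$$
which completes property 2.

Finally, $J^T\nabla\ell_i=J_2^Tw_i$. This vector is zero for $i\in H$, by the definition of $V_2$. For $i\notin H$, (6) and (10) give
$$\|J_2^Tw_i\|=\|\widetilde J^Tv_i-\tau J_3^Te_i\|\le2\|P_{V_2}v_i\|+\tau\le\frac{3|s_i|}{\rho}\le\frac{6|\ell_i(x^*)|}{\rho}.$$
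This is property 4. ∎

## References

Alon, N. and Azar, Y. Finding an approximate maximum. *SIAM Journal on Computing*, 18:258–267, 1989.

Ball, K. and Pajor, A. Convex bodies with few faces. *Proceedings of the American Mathematical Society*, 110:225–231, 1990.

Beygelzimer, A. and Langford, J. The offset tree for learning with partial labels. In *Proceedings of KDD*, 2009. arXiv:0812.4044.

Bourgain, J. and Tzafriri, L. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224, 1987.

Frankston, K., Kahn, J., Narayanan, B., and Park, J. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194:475–495, 2021.

Gao, F., Guibas, L. J., Kirkpatrick, D. G., Laaser, W. T., and Saxe, J. Finding extrema with unary predicates. Technical Report 90-39, University of British Columbia, 1991.

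Gopi, S., Kamath, G., Kulkarni, J., Nikolov, A., Wu, Z. S., and Zhang, H. Locally private hypothesis selection. arXiv:2002.09465, 2020.

Häggkvist, R. and Hell, P. Graphs and parallel comparison algorithms. *Congressus Numerantium*, 29:497–509, 1980.

Kanter, M. Unimodality and dominance for symmetric random vectors. *Transactions of the American Mathematical Society*, 229:65–85, 1977.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582, 2015.

Marcus, A. W., Spielman, D. A., and Srivastava, N. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

Pham, H. T. A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration. arXiv:2412.03540. Extended abstract in *Proceedings of STOC*, 2025.

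Rabin, M. O. Proving simultaneous positivity of linear forms. *Journal of Computer and System Sciences*, 6:639–650, 1972.

Reischuk, R. Probabilistic parallel algorithms for sorting and selection. *SIAM Journal on Computing*, 14:396–409, 1985.

Rothvoss, T. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46:224–234, 2017.

Rudelson, M. and Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices*, 2015:9594–9617, 2015.

Safran, I. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81:73–205, 1995.

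Valiant, L. G. Parallelism in comparison problems. *SIAM Journal on Computing*, 4:348–355, 1975.

Zhao, Y., Zeng, D., Rush, A. J., and Kosorok, M. R. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107:1106–1118, 2012.

Zhou, X., Wang, Y., and Zeng, D. Sequential outcome-weighted multicategory learning for estimating optimal individualized treatment rules. Manuscript.
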